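# Stochastic Discrete Ricci Flow builds a virtual node

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Discrete Ricci Flow (SDRF) rewires a graph by repeatedly supporting the edge of lowest Balanced Forman curvature. It is meant to even out the curvature through small local edits, and it is usually regarded as an alternative to global constructions such as a virtual node. We ask which graph SDRF actually produces, and show that on broad classes of inputs it produces a virtual node. Take any bounded-degree graph of nonnegative curvature, or any graph of maximum degree three, and attach one node of sufficiently large constant degree. Greedy SDRF without edge removals then gives every new edge to that node, until it is adjacent to the whole graph. This yields a constant Cheeger constant in fewer than $n$ iterations, but nonnegative curvature then takes at least $n^2/4-O(n)$ iterations. On random $d$-regular graphs with $d\ge6$, a node of linear degree forms by itself with probability bounded away from zero. The virtual node persists at temperatures logarithmic in $n$, and we find the exact threshold on lollipop graphs.

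## 1 Introduction

Message passing neural networks struggle to carry information across graph bottlenecks (Alon & Yahav, 2021). One remedy is global: add a *virtual node* adjacent to all other nodes (Gilmer et al., 2017; Southern et al., 2025). Another is local: find the edges responsible and repair the graph around them. Topping et al. (2022) developed the second approach. They introduced the Balanced Forman curvature, related very negative values to over-squashing, and proposed the SDRF algorithm. They argued that SDRF homogenizes curvature, largely preserves degrees, and can improve the Cheeger constant where diffusion cannot. Their theorems do not describe the sequence of graphs that SDRF generates.

Later studies of SDRF have been mainly experimental. Banerjee et al. (2022) tracked its spectral expansion on synthetic graphs, and Bober et al. (2022) ran it with other curvatures. Tori et al. (2024) found that the edges it selects on benchmarks often fail the hypotheses of the over-squashing theorem. The dynamical results we know concern other processes: flows of edge weights on a fixed graph (Lin & Liu, 2026), one-step monotonicity for a rewiring based on entropic curvature (Caich & Abbahaddou, 2026), and termination of a rewiring scheme under the assumption of a decreasing objective (Manir & Oates, 2026).

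We ask *where the edges added by SDRF go*. The answer comes from the normalization that makes the curvature balanced. A triangle is weighted by the inverse of the smaller of two degrees, so the best repair of an unbalanced edge increases the larger degree. This creates another unbalanced edge at the same node, and the process repeats. The outcome resembles condensation in superlinear preferential attachment (Krapivsky et al., 2000), and the selection rule resembles invasion percolation (Wilkinson & Willemsen, 1983). We use no results from either theory.

**Contributions and Outline.** We are not aware of an earlier theorem determining the output of SDRF on a general class of graphs. In Section 2 we analyze one iteration on an arbitrary graph. In Section 3 we prove that high-degree nodes capture all new edges until an explicit stopping condition holds. We then prove our main result, that SDRF builds a virtual node (Theorem 4), and derive an expansion guarantee and a quadratic lower bound on the time needed to remove negative curvature. In Section 4 we show that a hub can form in a regular graph, and we treat finite temperature. All proofs are in the Appendix.

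## 2 Analysis of a single iteration

### 2.1 Preliminaries

Graphs are finite, simple and undirected. The input $G$ is connected and has $n$ nodes. We write $d_i$ for the degree of $i$, and $B_1(i)$ for the set consisting of $i$ and its neighbors.

**Balanced Forman curvature.** Fix an edge $i\sim j$ and let $t=t(i,j)$ be the number of triangles containing it. A *private neighbor* of $i$ is a neighbor of $i$ outside $B_1(j)$, and likewise for $j$. Let $\Gamma$ be the bipartite graph of edges between the private neighbors of $i$ and those of $j$. If $\Gamma$ has $N$ non-isolated nodes and maximum degree $\gamma$, put $\sigma=N/\gamma$, with $\sigma=0$ when $\Gamma$ has no edges. In the notation of Topping et al. (2022), $N=|\sharp_\square^i|+|\sharp_\square^j|$ and $\gamma=\gamma_{\max}$.

We work with the shifted curvature $\rho=\mathrm{Ric}+2$. By definition $\rho(i,j)=2$ if $i$ or $j$ has degree one. Otherwise

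$$
\rho(i,j)=F(d_i,d_j,t,\sigma),\qquad
F(x,y,t,\sigma):=\frac{t+2}{\min\{x,y\}}+\frac{2t+2+\sigma}{\max\{x,y\}}. \tag{1}
$$

The function $F$ is nonincreasing in $x,y$ and increasing in $t,\sigma$.

**The algorithm.** One iteration of SDRF (Topping et al., 2022, Algorithm 1) has three steps.

1. *Select* an edge $i\sim j$ of minimum curvature.
2. Call a non-edge $\{k,l\}$ with $k\in B_1(i)$ and $l\in B_1(j)$ a *candidate*. Its *value* is $\rho(i,j)$ after it is added. Add one candidate, drawn with probability proportional to $\exp(\tau\cdot\text{value})$.
3. Remove an edge of maximum curvature if that curvature $\mathrm{Ric}$ exceeds $C^+$.

*Greedy* SDRF is the case $\tau=\infty$, and *without removals* means $C^+=\infty$. Both are options of the original algorithm. Unless stated otherwise, our results hold for every way of breaking ties.

There are three kinds of candidate. We say that $j$ *copies* $k$ when $j$ is joined to a private neighbor $k$ of $i$. Likewise, $i$ may copy a private neighbor of $j$. All other candidates avoid both $i$ and $j$, and we call them *side moves*.

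### 2.2 Which edge is added?

**Lemma 1.** *Let $i\sim j$ be an edge with $2\le a=d_i\le b=d_j$.*

*(i) If $\mathrm{Ric}(i,j)\le-1$, every candidate of maximum value contains $i$ or $j$.*

*(ii) If $i$ has a private neighbor and $b\ge a^2(a+1)$, every candidate containing $j$ exceeds every candidate not containing $j$ in value by at least $\frac1{a(a+1)}$.*

Thus greedy SDRF always repairs a very negative edge by closing a triangle on it. When the degrees are far apart, **the new edge goes to the endpoint that already has more edges**. The augmented Forman curvature $4-d_i-d_j+3t$ has no such bias, since both kinds of copying increase it by 2.

The effect can appear at very small degrees.

**Example 2.** *Take a path with two leaves attached to one end, on $n\ge5$ nodes in total. For $0\le C^+<5/6$, greedy SDRF turns it into the star $K_{1,n-1}$ in $n-4$ iterations.*

## 3 Curvature and hubs

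To iterate Lemma 1, we must show that SDRF is not diverted to another part of the graph.

**Definition 1 (hubs).** Let $Z$ be a set of $z\ge1$ nodes. Suppose the *background* $G_0=G-Z$ has maximum degree at most $\Delta$, where $\Delta\ge2$, and put $L=\Delta+z$. We call $Z$ a set of *hubs* if each of its nodes has degree greater than $2L^3$. The other nodes are *ordinary*.

The required degree does not depend on $n$, and the hubs may be attached anywhere.

**Definition 2 (floor and open edges).** The *floor* of the background is

$$
\varphi=\min F(x+\alpha,\,y+\beta,\,t,\,0).
$$

The minimum is over the edges of $G_0$, with degrees $x,y$ and triangle count $t$ computed in $G_0$, and over integers $\alpha,\beta\ge0$ with $\alpha+\beta\le z$. An edge from a hub $h$ to an ordinary node $v$ is *$\theta$-open* if $t(h,v)+2\le\theta d_v$ in the current graph.

**Theorem 3.** *Suppose $G$ has $z$ hubs. Let $\theta\le\min\{\varphi-L^{-2},1\}$, and if $z\ge2$ assume also $\theta\le1-L^{-2}$. Run greedy SDRF without removals until no $\theta$-open edge remains. This takes at most $zn$ iterations, and every added edge contains a hub.*

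*If $z=1$, the same holds with removals for every $C^+\ge0$, provided $\varphi$ is replaced by its lower bound $\frac2\Delta+\frac2{\Delta+1}$.*

The floor ignores 4-cycles, so Theorem 3 alone does not settle graphs such as high-dimensional grids, which owe their flatness to 4-cycles. In such graphs the growing hub raises the factor $\gamma$ on nearby background edges. These edges can become the most negative ones, and SDRF then selects them. We show that their best repair is again an edge to the hub.

**Theorem 4.** *Suppose $G$ has one hub $h$, of initial degree $D$, and run greedy SDRF. Assume one of the following.*

*(a) Every edge of $G_0$ has $\mathrm{Ric}\ge0$, computed in $G_0$, and there are no removals.*

*(b) The floor satisfies $\varphi>1$, and there are no removals.*

*(c) $\Delta=3$, and $C^+\ge0$ is arbitrary.*

*Then each of the first $n-1-D$ iterations adds an edge at $h$. After them, $h$ is adjacent to every other node.*

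Without removals, **the output is exactly the background with a virtual node**. Case (a) includes paths, cycles, hypercubes and discrete tori of every dimension. Case (b) includes all triangulations of closed surfaces with maximum degree at most 9, for which $\varphi\ge\frac49+\frac6{10}>1$. Case (c) includes binary trees and hexagonal lattices, with any hub of degree at least 129.

**Bottleneck and curvature after rewiring.** Recall that the Cheeger constant is the minimum of $|\partial U|/\min\{\mathrm{vol}(U),\mathrm{vol}(U^c)\}$ over nonempty proper sets of nodes $U$.

**Corollary 5.** *The graph reached in Theorem 4 has Cheeger constant at least $1/(\Delta+1)$. Every ordinary node $v$ with $d_v\ge2$ satisfies*

$$
\mathrm{Ric}(h,v)=-1+\frac1{d_v}+\frac{2d_v}{n-1}. \tag{2}
$$

*If there are no removals and $G_0$ has no isolated node, then at every stage of the run some edge has negative curvature unless the graph has more than $n(n-5)/4$ edges.*

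The first statement proves, for these inputs, the advantage over diffusion proposed by Topping et al. (2022). On a large torus with a hub of constant degree, their Theorem 6 shows that PageRank rewiring with a fixed parameter leaves a Cheeger constant tending to zero. SDRF makes it constant in fewer than $n$ iterations.

However, the improvement does not come from homogenizing curvature. In the same example the input has $O(1)$ negatively curved edges, while the output has at least $n-1$. The concentration is also easy to miss in degree statistics. Adding fewer than $n$ edges moves the degree distribution by less than 2 in Wasserstein distance, even when one degree grows to $n-1$.

**Negatively curved backgrounds.** Theorem 3 also applies to tree-like graphs, whose curvature can be arbitrarily close to $-2$.

**Corollary 6.** *Suppose $G$ has one hub and $G_0$ is $d$-regular, with $d\ge4$. Greedy SDRF without removals gives every new edge to the hub until the hub's neighbors induce a subgraph of minimum degree at least three. If $G_0$ is a uniformly random $d$-regular graph, then with probability $1-o(1)$ the hub has degree $\Omega_d(n)$ by that time, wherever it was attached.*

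**Several hubs.** On locally connected backgrounds, all the hubs become nearly universal.

**Corollary 7.** *Suppose $G$ has $z\ge2$ hubs and $\varphi\ge1$. Assume that $G_0$ is connected, has minimum degree $\delta$, and that the neighbors of each node of $G_0$ induce a connected subgraph of $G_0$. Within $zn$ iterations, each adding an edge at a hub, greedy SDRF without removals makes every hub adjacent to at least a fraction $\delta/(\delta+1)$ of the ordinary nodes.*

This covers triangulated connected closed surfaces with $\Delta+z\le10$. It also covers random geometric graphs on the flat two-dimensional torus with mean degree $\mu\gg\log n$ and up to $\mu/10$ hubs (Remark 12).

## 4 The role of randomness

**Can a hub form by itself?** So far the input has contained a node of high degree. SDRF can also create one from a regular graph.

**Theorem 8.** *For every $d\ge6$ there are $c,p>0$ with the following property. Let $G$ be a uniformly random $d$-regular graph on $n$ nodes. Run greedy SDRF without removals, breaking ties uniformly at random. With probability at least $p-o(1)$, a single node belongs to all but at most $d/2$ of the first $\lfloor cn\rfloor$ added edges.*

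**Does finite temperature prevent the concentration?** When an edge at a hub is selected, only a few candidates contain the hub, while order $n$ others may compete with them. Their advantage in value is constant, so the relevant scale is $\tau\asymp\log n$. The threshold can be computed exactly on the *lollipop*, which consists of a clique $K_m$ and a path of $n-m$ further nodes hanging from one clique node $h$.

**Theorem 9.** *(i) With one hub, the conclusions of Theorems 3 and 4 hold at finite $\tau$ with probability at least $1-(L+1)n^2e^{-\tau/(2L^2)}$.*

*(ii) Fix $m\ge6$ and run SDRF without removals on the lollipop. If $\tau=\infty$, then $h$ is adjacent to all other nodes after $n-1-m$ iterations. If $\tau=6\log n+s$ with $s\in\mathbb R$ fixed, the probability of this event tends to*

$$
\exp\left(-\tfrac32e^{-s/3}\right)\qquad\text{as }n\to\infty.
$$

The lollipop also shows that the quadratic running time is a fault of the algorithm. Suppose $m$ divides $n$, and split the nodes into consecutive blocks of size $m$, starting with the clique. Join all pairs of nodes in equal or adjacent blocks. Every edge now has $t\ge2m-2$ and degrees at most $3m-1$, so $\mathrm{Ric}\ge0$ by (1). Thus $O(n)$ additions suffice to remove all negative curvature. Greedy SDRF needs at least $n^2/4-O(n)$, by the argument of Corollary 5.

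## 5 Conclusion

We followed the trajectory of SDRF and found that its local rule concentrates edges on nodes of high degree. On nonnegatively curved backgrounds, on backgrounds of maximum degree three and on low-degree triangulations, one node of large constant degree grows into a virtual node. SDRF does remove the Cheeger bottleneck of these graphs, but it leaves linearly many negatively curved edges at one node. This suggests comparing curvature-based rewiring with a virtual-node baseline, and reporting the maximum degree after rewiring.

**Limitations and future directions.** The results of Section 3 assume a gap between hub degrees and ordinary degrees, so they do not directly cover benchmarks with a broad degree distribution. The constant $2L^3$ is not optimized, and removals are treated only where stated. The probability in Theorem 8 is independent of $n$, but our bound on it is very small, and we do not know whether it tends to one. We analyze the published definition of the curvature; Tori et al. (2024) report that the released code computes a different 4-cycle term. We ran no experiments and make no claim about predictive accuracy.

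## Appendix

Appendices A, B and C contain the proofs for Sections 2, 3 and 4, respectively.

## A Proofs of results in Section 2

A copy move increases $t$ and one degree by one, and deletes the copied node from $\Gamma$. A side move leaves $t$, both degrees and both sets of private neighbors unchanged, and adds at most one edge to $\Gamma$. We also need three elementary facts.

**Lemma 10.** *(i) An edge with degrees $a\le b$ satisfies $2t+2+\sigma\le2a$.*

*(ii) If $a=\min\{x,y\}$ and $2t+2+\sigma\le2\max\{x,y\}$, then*

$$
F(x+1,y+1,t+1,\sigma)\ge F(x,y,t,\sigma)+\frac{a-t-2}{a(a+1)}.
$$

*(iii) If an edge has degrees $a\le b$ and its end of degree $a$ has no private neighbor, then $\rho\ge1+1/a$. For $a\ge2$ we have exactly $\rho=1+1/a+2a/b$.*

*Proof.* (i) One side of $\Gamma$ has $q=a-1-t$ nodes, so $N\le q+\gamma q$ and $\sigma\le2q$.

(ii) The first term of $F$ changes by the stated amount. The second does not decrease, because $(X+2)/(b+1)\ge X/b$ whenever $X\le2b$.

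(iii) For $a\ge2$, substitute $t=a-1$ and $\sigma=0$ in (1). For $a=1$ we have $\rho=2$. ∎

**Proof of Lemma 1.** (i) Put $X=2t+2+\sigma$. From $\rho\le1$ we get $t+2<a$ and $X\le b-2$. In particular both sides of $\Gamma$ are nonempty. Let $f\in\{0,1,2\}$ be the number of sides that contain an isolated node. A side move increases $N$ by at most $f$ and does not decrease $\gamma$, so it increases $\rho$ by at most $f/b$. We exhibit a copy move that does strictly better.

Suppose a private neighbor $k$ of $i$ is isolated in $\Gamma$. If $j$ copies $k$, then $\sigma$ is unchanged, and the gain is

$$
\frac1a+\frac{X+2}{b+1}-\frac Xb=\frac1a+\frac{2b-X}{b(b+1)}\ge\frac1b+\frac{b+2}{b(b+1)}>\frac2b .
$$

Suppose next that only the side of $j$ has an isolated node, so $f=1$. Let $i$ copy that node. If $a=b$, the previous computation applies. If $a<b$, the gain is $\frac{a-t-2}{a(a+1)}+\frac2b>\frac1b$.

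Finally suppose $f=0$, and let $j$ copy any private neighbor of $i$. This decreases $N$ by at most $1+\gamma$ and does not increase $\gamma$, so $\sigma$ decreases by at most 2. The gain is at least $\frac1a-\frac{X}{b(b+1)}>0$.

(ii) A move in which $j$ copies has value at least

$$
\frac{t+3}a+\frac4{b+1}\ge\frac{t+3}a+\frac2b .
$$

Apply Lemma 10(i) after each of the other moves. A move in which $i$ copies has value at most $\frac{t+3}{a+1}+\frac{2(a+1)}b$, and a side move has value at most $\frac{t+2}a+\frac{2a}b$. Since $\frac{2a}b\le\frac2{a(a+1)}$, the two differences are at least $\frac{t+1}{a(a+1)}$ and $\frac{a-1}{a(a+1)}$, respectively. ∎

**Proof of Example 2.** Suppose the graph consists of a node $h$ of degree $D\ge3$, with $D-1$ leaves and a path $v_1,\dots,v_r$ attached to it, where $r\ge2$. The only negatively curved edge is $h\sim v_1$. The candidate $\{h,v_2\}$ has value $\frac32+\frac4{D+1}$. All other candidates have value $1+\frac4D$, which is smaller.

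After this addition, $\rho(v_1,v_2)\ge\frac{17}6$ and every other edge has $\rho\le\frac52$. Hence $v_1\sim v_2$ is removed. The graph has the same form as before, with parameters $D+1$ and $r-1$. Initially $r=n-3$, and the graph is a star when $r=1$. ∎

## B Proofs of results in Section 3

**Proof of Theorem 3.** Suppose all edges added so far contain a hub. Then the background is unchanged, ordinary degrees are at most $L$, and hub degrees exceed $2L^3$.

If $h\sim v$ is $\theta$-open, then $d_v\ge2$, and Lemma 10(i) gives $\rho(h,v)\le\theta+2L/d_h$. The selected edge therefore satisfies

$$
\rho<\theta+L^{-2}\le\min\{\varphi,\,1+L^{-2}\}. \tag{3}
$$

By Lemma 10(iii), if its end of smaller degree is ordinary, that end has a private neighbor. There are three cases.

*Both ends are ordinary.* Let $x,y,t$ be the degrees and triangle count of the edge in $G_0$. Let $c$ hubs be adjacent to both ends, and let $\alpha$ and $\beta$ hubs be adjacent only to the first and only to the second end. The existence of a private neighbor gives $t+2\le\min\{x+\alpha,y+\beta\}$. Applying Lemma 10(ii) $c$ times,

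$$
\rho\ge F(x+\alpha+c,\,y+\beta+c,\,t+c,\,0)\ge F(x+\alpha,\,y+\beta,\,t,\,0)\ge\varphi .
$$

This contradicts (3).

*Exactly one end is a hub.* Since $2L^3\ge L^2(L+1)$, Lemma 1(ii) shows that the added edge contains the hub.

*Both ends are hubs.* Then $z\ge2$, so (3) gives $\rho<1$. By Lemma 1(i), the added edge contains a hub.

This completes the induction. At most $zn$ pairs of nodes contain a hub, which bounds the number of iterations.

Now let $z=1$ and allow removals with $C^+\ge0$. An edge at the hub either ends in a leaf and has $\rho=2$, or has $\rho\le\frac32+L^{-2}<2$ by Lemma 10(i). It is therefore never removed. Removing background edges preserves the degree bound $\Delta$, so the floor of the current background is always at least $\frac2\Delta+\frac2{\Delta+1}$. The same induction applies. ∎

**Proof of Theorem 4.** The graph stays connected, because a bridge has $t=\sigma=0$, hence $\mathrm{Ric}\le0$, and is never removed. While $h$ is not adjacent to all nodes, some neighbor $v$ of $h$ therefore has a neighbor outside $B_1(h)$. The edge $h\sim v$ is then 1-open.

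In case (b), $\varphi$ is a fraction with denominator at most $L^2$, so $\varphi\ge1+L^{-2}$. In case (c), $\frac23+\frac24\ge1+\frac1{16}$. Both cases follow from Theorem 3 with $\theta=1$.

Consider case (a). Suppose all edges added so far contain $h$, and that $h$ is not yet adjacent to all nodes. Let $S$ be its current set of neighbors. As in (3), the selected edge has

$$
\rho<1+L^{-2}. \tag{4}
$$

If this edge contains $h$, Lemmas 10(iii) and 1(ii) show that the added edge contains $h$.

Assume instead that it is a background edge $u\sim w$. By (4), neither end is currently a leaf. Let $x,y$ be the degrees of $u,w$ in $G_0$, and put $a=\min\{x,y\}$ and $b=\max\{x,y\}$. In the rest of the proof, $t,N,\gamma,\sigma$ also refer to $G_0$. The hypothesis gives

$$
\frac{t+2}a+\frac{2t+2+\sigma}b\ge2, \tag{5}
$$

and this inequality also holds when $a=1$.

If neither end is in $S$, then $\rho\ge2$. If both are in $S$, then $\rho=F(x+1,y+1,t+1,\sigma)\ge\frac32$, by Lemma 10(ii) and $a-t-2\ge-1$. Both possibilities contradict (4). We may therefore assume $u\in S$ and $w\notin S$.

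Put $A=\min\{x+1,y\}$ and $B=\max\{x+1,y\}$. Then $B\le L$, and $(A,B)$ is either $(a+1,b)$ or $(a,b+1)$. The current graph $\Gamma$ is obtained from that of $G_0$ by adding $h$ on the side of $u$. Let $m$ be the degree of $h$ in it, and let $\tilde\sigma$ be the current 4-cycle term. Thus $\rho=F(A,B,t,\tilde\sigma)$.

We show that $\{w,h\}$ exceeds every other candidate in value by at least $1/(2L^2)$.

*Step 1: $\sigma>0$ and $m\ge2\gamma+1$.* We first claim that

$$
\frac{t+2}A+\frac{t+1+\sigma/2}B\ge1. \tag{6}
$$

Halving (5) gives this inequality with denominators $2a$ and $b$. If $(A,B)=(a+1,b)$, it suffices to note that $a+1\le2a$. If $(A,B)=(a,b+1)$, the first term gains at least $1/a$, and by Lemma 10(i) the second loses at most $\frac a{b(b+1)}<\frac1a$. This proves (6).

If $\tilde\sigma\ge\sigma/2$, then (6) gives $\rho\ge1+1/B$, contradicting (4). Hence $\tilde\sigma<\sigma/2$, and in particular $\sigma>0$. Adding $h$ to $\Gamma$ does not reduce the number of non-isolated nodes, and the new maximum degree is at most $\max\{m,\gamma+1\}$. This must exceed $2\gamma$, so $m\ge2\gamma+1$.

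*Step 2: $\sigma>B-1$.* A graph with maximum degree $g\ge1$ has at least $g+1$ non-isolated nodes, so $\tilde\sigma>1$. By (4), the number $\frac{t+2}A+\frac{2t+3}B$ is less than $1+L^{-2}$. It is a multiple of $1/(AB)$, and $AB\le L^2$. Therefore

$$
\frac{t+2}A+\frac{2t+3}B\le1. \tag{7}
$$

It follows that $A\ge t+3$ and $B\ge3t+5$. Moreover $B\ge6$ if $A<B$, since $\frac24+\frac35>1$.

Rewrite (5) as $\sigma\ge2b-2t-2-b(t+2)/a$. If $(A,B)=(a,b+1)$, then (7) gives

$$
\sigma\ge b+1-\frac{2t+3}{b+1}>b=B-1 .
$$

If $(A,B)=(a+1,b)$, then $t+2\le a$. Hence $\frac{t+2}a\le\frac{t+2}A+\frac1A$, and (7) gives $\sigma\ge b+1-b/A$. Also, (5) and Lemma 10(i) give $b\le2t+2+\sigma\le2a<2A$. Again $\sigma>B-1$.

In particular $\sigma>4$, and $\sigma>5$ if $A<B$.

*Step 3: comparison of candidates.* If $w$ copies $h$, then $h$ leaves $\Gamma$, and the value is

$$
P=F(x+1,y+1,t+1,\sigma).
$$

Take any other candidate. Let $Q$ be its value and $\sigma'$ the resulting 4-cycle term. The node $h$ stays in $\Gamma$, with some degree $m'$. Every non-isolated node of the new $\Gamma$ is one of the original $N$, or $h$, or a neighbor of $h$ in $\Gamma$, or an end of a newly added edge of $\Gamma$.

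A copy move adds no edge to $\Gamma$ and has $m'\ge m-1\ge2\gamma$. A side move has $m'\ge m\ge2\gamma+1$. Consequently

$$
\sigma'\le\frac{N+1+m'}{m'}\le\frac{\sigma+3}2\quad\text{(copy move)},\qquad
\sigma'\le\frac{N+3+m'}{m'}\le\frac{\sigma+4}2\quad\text{(side move)}.
$$

We distinguish four cases.

1. *A side move.* Here $\sigma'<\sigma$, so $Q\le F(x+1,y,t,\sigma)$. Since $P\ge F(x+2,y+1,t+1,\sigma)$, Lemma 10(ii) and $A\ge t+3$ give $P-Q\ge\frac1{A(A+1)}$.

2. *Either $w$ copies, or $u$ copies and $x+1=y$.* The unordered pair of resulting degrees is the same as in $P$. Hence $P-Q\ge\frac{\sigma-3}{2(B+1)}>\frac1{2(B+1)}$.

3. *The node $u$ copies and $x+1=B>A=y$.* Then
$$
P-Q=-\frac{t+3}{A(A+1)}+\frac1{B+1}\left(\sigma-\sigma'+\frac{2t+4+\sigma}B\right)>-\frac1{A+1}+\frac2{B+1}.
$$
From $B-1<\sigma\le2A-2$ we get $2(A+1)\ge B+4$. Thus $P-Q>\frac6{(B+1)(B+4)}$.

4. *The node $u$ copies and $x+1=A<B=y$.* Since $\frac{B+1}{A(A+1)}\ge\frac1B$,
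$$
\begin{aligned}
(B+1)(P-Q)&=\frac{(t+3)(B+1)}{A(A+1)}+\sigma-\sigma'-\frac{2t+4+\sigma'}B\\
&\ge\frac{\sigma-3}2-\frac{t+1+(\sigma+3)/2}B .
\end{aligned}
$$
The last expression increases with $\sigma$. At $\sigma=B-1$ it equals $\frac{B-5}2-\frac{t+2}B$. Using $B\ge6$ and $t+2\le(B+1)/3$, this is at least $\frac12-\frac7{18}=\frac19$. Thus $P-Q\ge\frac1{9(B+1)}$.

In each case $P-Q\ge1/(2B^2)\ge1/(2L^2)$. So the added edge is $w\sim h$, which completes the induction. ∎

**Proof of Corollary 5.** Given a cut, let $U$ be the side not containing $h$. Then $|\partial U|\ge|U|\ge\mathrm{vol}(U)/(\Delta+1)$, which gives the Cheeger bound. Equation (2) is Lemma 10(iii).

Before $h$ is adjacent to all nodes, (4) provides an edge of negative curvature. Afterwards, without removals, all degrees are at least 2 and (2) remains valid. Its right-hand side is convex in $d_v$. It is negative at $d_v=2$ and at $d_v=(n-5)/2$, since $n>9$. Nonnegative curvature therefore forces every degree to exceed $(n-5)/2$. ∎

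The following sparsity property of random regular graphs is standard. We include the proof for completeness.

**Lemma 11.** *For $d\ge3$ there is $c_d>0$ such that, with probability $1-o(1)$, every nonempty set of $s\le c_dn$ nodes of a random $d$-regular graph on $n$ nodes spans fewer than $5s/4$ edges.*

*Proof.* Use the configuration model, in which $dn$ half-edges are paired uniformly at random. For fixed $d$, the result is simple with probability bounded away from zero, and it is uniform conditionally on being simple (Bollobás, 1980).

Fix $s\le n/4$ nodes and expose the partners of their half-edges one at a time. There are at most $ds$ exposures, and each stays inside the set with conditional probability at most $2s/n$. The expected number of violating sets of size $s$ is thus at most

$$
(en/s)^s\,2^{ds}\,(2s/n)^{5s/4}=\big(C_d\,(s/n)^{1/4}\big)^s
$$

for a constant $C_d$. Choose $c_d\le1/4$ with $C_dc_d^{1/4}\le1/2$. The sum over $s\le c_dn$ tends to zero by dominated convergence. ∎

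**Proof of Corollary 6.** We have $\frac2d+\frac2{d+1}-\frac1{(d+1)^2}\ge\frac4{d+1}$, so Theorem 3 applies with $\theta=4/(d+1)$. A neighbor $v$ of the hub has degree $d+1$. Hence $h\sim v$ is $\theta$-open exactly when $t(h,v)\le2$. When no such edge remains, the neighbor set $S$ of $h$ induces minimum degree at least three and spans at least $3|S|/2$ edges. Now apply Lemma 11. ∎

**Proof of Corollary 7.** Apply Theorem 3 with $\theta=1-L^{-2}$, and stop when no open edge remains. Fix a hub $h$, and let $S$ be its set of ordinary neighbors, which is nonempty. Each $v\in S$ satisfies $t(h,v)+2>\theta d_v>d_v-1$. So $v$ has at most one ordinary neighbor outside $S$.

Suppose an ordinary node $w\notin S$ has a neighbor $v\in S$. Then all common neighbors of $v$ and $w$ in $G_0$ lie in $S$. Since the neighborhood of $w$ in $G_0$ is connected, it lies entirely in $S$.

Every component of $G_0-S$ contains a node adjacent to $S$, so every component is a single node. Counting edges between $S$ and its complement gives $\delta\,|V(G_0)\setminus S|\le|S|$. ∎

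**Remark 12.** Place $n$ independent uniform points on the unit flat two-dimensional torus, and join pairs at distance at most $r\le1/4$. Suppose $\mu=\pi r^2n\gg\log n$. Two discs of radius $r$ whose centers are within distance $r$ share at least a fraction $\frac23-\frac{\sqrt3}{2\pi}>0.39$ of their area. By Chernoff bounds, with probability $1-o(1)$ all degrees are $(1+o(1))\mu$ and every edge has $t\ge0.38\mu$. For $z\le\mu/10$ this gives $\varphi\ge1.14\mu/(\Delta+z)>1$.

With probability $1-o(1)$, every disc of radius $r/4$ also contains at least three points, so the graph is connected. If $u\sim w$, one such disc lies within distance $r$ of $u$ and $r/2$ of $w$. The nodes within distance $r/2$ of $w$ form a clique, so the neighborhood of $w$ is connected. Thus this background satisfies the hypotheses of Corollary 7.

## C Proofs of results in Section 4

**Proof of Theorem 8.** Put $D_*=2(d+1)^3+1$ and $\rho_0=\frac2d+\frac2{d+1}<1$.

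Initially the minimum of $\rho$ is $4/d$ with probability $1-o(1)$, and it is attained at every edge lying in no 3- or 4-cycle. The expected number of cycles of each fixed length is bounded (Bollobás, 1980). So with probability $1-o(1)$, the ball of radius $D_*+5$ around the first selected edge $i\sim j$ is a tree. We describe a sequence of admissible tie-breaks that creates a node of degree $D_*$ in this ball.

Consider first any edge with $\sigma=0$, $\rho\le1$ and degrees $a<b$. By Lemma 1(i) its best candidates are copy moves, and copying keeps $\sigma=0$. Comparing the two possible values, all copies by the end of larger degree are optimal if

$$
(t+3)\,b(b+1)\ge(2t+4)\,a(a+1). \tag{8}
$$

All copies by the end of smaller degree are optimal if the reverse weak inequality holds. When $a=b$, all copy moves are optimal.

In the first iteration, let $i$ copy a private neighbor $h$ of $j$. Root the tree at $h$, and let $S$ denote the current neighbor set of $h$. We maintain the following invariant.

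> The set $S\cup\{h\}$ is a subtree of the original tree and contains both ends of every added edge. Every node other than $h$ has degree $d$ or $d+1$.

Under the invariant, an edge inside $S$ lies in a triangle with $h$, so it has $\rho\ge7/(d+1)>\rho_0$. Any other edge not containing $h$ has an end of degree $d$, so it has $\rho\ge\rho_0$. Equality holds for an edge from a deepest node of $S$ to one of its children, since that node has depth at least two and hence degree $d+1$.

For $v\in S$, the private neighbors of $v$ on the edge $h\sim v$ are its children outside $S$. They have no other neighbor in $S$. Thus every edge at $h$ has $\sigma=0$.

While $d_h<D_*$, proceed as follows.

1. *The minimum of $\rho$ equals $\rho_0$.* Select an edge from a deepest node of $S$ to a child $w$, and let $w$ copy $h$. This is optimal by the reverse of (8), because $3(d+1)(d+2)\le4d(d+1)$ for $d\ge6$.

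2. *The minimum is below $\rho_0$.* It is then attained at an edge $h\sim v$, which we select. If (8) holds, let $h$ copy a child of $v$. This is always the case when $t\ge1$. Indeed, $\frac3{d+1}+\frac4{d_h}<\rho_0$ then gives $d_h>\frac{4d(d+1)}{d+2}\ge2d_v$, which implies (8).

3. *The edge selected in case 2 fails (8).* Then $t=0$, so $v$ is an original neighbor of $h$ and has degree $d$. Let $v$ copy another node $v'\in S$ with $t(h,v')=0$, if there is one. Such a node also has degree $d$. Otherwise let $v$ copy $j$.

Each move preserves the invariant. In case 3, note that $t(h,j)\ge1$ from the first iteration on, and that no move creates an edge at $h$ with $t=0$. So $j$ is copied at most once and has degree $d$ until then. For the same reason, case 3 occurs at most $\lceil(d-1)/2\rceil\le d/2$ times.

All other moves add an edge at $h$. Hence $d_h=D_*$ within $D_*+d$ iterations, and the nodes used stay inside the ball. After the first iteration, every edge of minimum curvature has $\rho\le\rho_0<4/d$, so it meets $S\cup\{h\}$. The numbers of tied edges and tied candidates are therefore bounded in terms of $d$. The prescribed sequence thus has probability at least some $p=p(d)>0$.

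At this point $h$ is a hub, and the current background has maximum degree $d$. Apply Theorem 3 with $\theta=4/(d+1)$, as in Corollary 6. Every further edge goes to $h$ until no open edge remains.

At that time, all but at most $d$ nodes of $S$ have degree $d+1$, and each of these has at least three neighbors in $S$. At most $d/2$ edges inside $S$ were added by the algorithm. In the original graph, $S$ therefore spans at least

$$
\tfrac32(|S|-d)-\tfrac d2\ge\tfrac54|S|
$$

edges, since $|S|\ge D_*\ge8d$. Outside an event of probability $o(1)$, Lemma 11 gives $|S|>c_dn$. The theorem follows with $c=c_d/2$. ∎

**Proof of Theorem 9.** (i) Suppose all previous additions were at the hub and the relevant stopping time has not been reached. By Lemma 1(ii) and Step 3 in the proof of Theorem 4, some candidate containing the hub exceeds every candidate not containing it by at least $1/(2L^2)$.

The selected edge has an ordinary end, so there are at most $(L+1)n$ candidates. The conditional probability of adding an edge away from the hub is thus at most $(L+1)ne^{-\tau/(2L^2)}$. Sum over at most $n$ iterations.

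(ii) Let the path be $v_1,\dots,v_{n-m}$, with $h\sim v_1$. Suppose the added edges so far are exactly $h\sim v_2,\dots,h\sim v_j$, where $1\le j<n-m$. Put $D=d_h=m-1+j$. Then

$$
\rho(h,v_j)=1+\frac2D\quad(j=1),\qquad\rho(h,v_j)=1+\frac4D\quad(j\ge2).
$$

Since $m\ge6$, this value is less than $5/3$. Every edge not containing $h$ has $\rho\ge5/3$. Every other edge at $h$ has $\rho>1+4/D$ by Lemma 10(iii). So $h\sim v_j$ is selected, and its only candidate containing $h$ is $\{h,v_{j+1}\}$.

For $j=1$, this candidate has value $\frac32+\frac4{D+1}$, and the $2D-2$ others have value $1+\frac4D$.

For $j\ge2$, it has value $\frac43+\frac6{D+1}$. The other candidates join one of $v_{j-1},v_j,v_{j+1}$ to a neighbor of $h$. There are $3D-5$ of them if $j=2$, and $3D-6$ if $j\ge3$. Each has value $1+\frac4D$ or $1+\frac6D$.

In all cases the advantage of $\{h,v_{j+1}\}$ exceeds $1/5$, which proves the statement for $\tau=\infty$. For $j\ge2$ the advantage is $\frac13+O(1/D)$.

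At finite $\tau$, the required event occurs exactly when each of the first $n-1-m$ iterations chooses this candidate. Its probability is $\prod_{D=m}^{n-2}(1+w_D)^{-1}$, where $w_D\le3De^{-\tau/5}$ for all $D$, and

$$
w_D=(3D+O(1))\,e^{-\tau/3+O(\tau/D)}\qquad(D>m).
$$

Let $\tau=6\log n+s$. The first bound shows that the terms with $D\le\log^2n$ have sum $o(1)$. For larger $D$ we have, uniformly, $w_D=(1+o(1))\,3Dn^{-2}e^{-s/3}$. Hence $\max_Dw_D\to0$ and $\sum_Dw_D\to\frac32e^{-s/3}$, which gives the stated limit. ∎
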